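# The Price of Mismatch in Many-Sensor Gaussian Source Coding Is a Factor $e$ at High Rate and High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is observed by remote sensors in independent Gaussian noise and is estimated under quadratic distortion at a central unit. In mismatched coding, each sensor uses a code that is asymptotically optimal for its own observation under a per-letter local distortion measure. Song, Rini, Kipnis and Goldsmith studied rate allocation when these measures are quadratic. We ask how much can be gained when the local measures, the number of sensors, the rates and the central decoder are all optimized. As the sum rate grows, a scheme based on periodic test channels comes within a factor $e$ of the optimal CEO distortion at every signal-to-noise ratio (SNR) $\gamma$. We also prove that every mismatched scheme loses a factor of at least $e-O(\ln\gamma/\sqrt\gamma)$ in the same limit. The loss therefore tends to exactly $e$ at high SNR, whereas with quadratic local measures it grows like $\ln\gamma$. The restriction to per-letter measures is essential: measures on pairs of letters achieve a factor strictly below $e$.

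## I. Introduction

In the Chief Executive Officer (CEO) problem [3], several encoders describe noisy versions of a source to a common decoder. Optimal codes for the Gaussian case use binning, and the messages are decoded jointly. Mismatched, or compress-and-estimate, coding [1], [2] is a simpler architecture. Each sensor solves a point-to-point rate-distortion problem for its own observation, and the central unit estimates the source from the results.

Song, Rini, Kipnis and Goldsmith [1] study how a rate budget should be divided among such sensors. In their Gaussian model, the local distortion measure is the squared error. They also remark that well-chosen local measures give a performance similar to that of the CEO problem. The purpose of this paper is to determine how similar it can be.

Consider an unlimited supply of sensors with SNR $\gamma$ and a sum rate of $R$ nats. When first $R$ and then $\gamma$ tend to infinity, the optimal distortions are as follows.

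| Encoders | Distortion, to first order |
|---|---|
| Unrestricted (Oohama [5]) | $1/(2\gamma R)$ |
| Mismatched, quadratic local measures (the formula optimized in [1]) | $\ln\gamma/(2\gamma R)$ |
| Mismatched, best per-letter local measures (this paper) | $e/(2\gamma R)$ |

The Gaussian results of [1] can thus be improved by an unbounded factor within the mismatched architecture, but the improvement stops a factor $e$ short of the CEO limit. Our main result is the lower bound. It applies directly to block codes with arbitrary central decoders, and it assumes no single-letter formula for their distortion.

Sec. II defines the problem and Sec. III reviews earlier work. Sec. IV gives the lower bound and Sec. V the matching construction. Sec. VI concludes, and the longer proofs are in the Appendix.

## II. Problem Formulation

The source $X^n$ is iid $\mathcal N(0,1)$. Sensor $l\in\{1,\dots,L\}$ observes
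$$
Y_{l,i}=\sqrt{\gamma_l}\,X_i+Z_{l,i},\qquad 0\le\gamma_l\le\gamma,
$$
where the $Z_{l,i}$ are iid $\mathcal N(0,1)$ and independent of the source. It sends a function $W_l$ of $Y_l^n$, with values in a finite set $\mathcal W_l$. The central unit forms an arbitrary estimate $\hat X^n(W_1,\dots,W_L)$, with distortion
$$
D_n=\frac1n\sum_{i=1}^n\mathbb E(X_i-\hat X_i)^2 .
$$
Along a sequence of codes, $L$ and the $\gamma_l$ are fixed and $n\to\infty$. The sum rate of the sequence is $\limsup_n \frac1n\sum_l\ln|\mathcal W_l|$.

A *per-letter local distortion measure* is a measurable function $d_l:\mathbb R\times\mathcal U_l\to[0,\infty)$, where the alphabet $\mathcal U_l$ is arbitrary. Its rate-distortion function is
$$
\rho_l(\delta)=\inf\{I(Y_l;U):\mathbb E\,d_l(Y_l,U)\le\delta\}.
$$

**Definition 1.** A sequence of codes is *mismatched* if, for each $l$, there are a per-letter measure $d_l$ and local reconstructions $U_l^n(W_l)$ such that the distortions $\delta_{l,n}=\frac1n\sum_i\mathbb E\,d_l(Y_{l,i},U_{l,i})$ are finite and
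$$
\frac1n\ln|\mathcal W_l|-\rho_l(\delta_{l,n})\longrightarrow0 .\tag{1}
$$

Condition (1) expresses the requirement of [1] that each encoder operate on its own rate-distortion curve.

We write $D_{\rm mis}(R,\gamma)$ for the infimum of $\limsup_n D_n$ over all $L$, all $\gamma_l\le\gamma$, and all mismatched sequences with sum rate at most $R$. Dropping (1) gives $D_{\rm CEO}(R,\gamma)$.

**Notation:** Rates are in nats. The $\mathcal N(0,v)$ density is $\varphi_v$, and $\varphi=\varphi_1$. We put $S=\sqrt\gamma X$ and $\Phi(x)=x\ln x-x+1$ for $x\ge0$. The function $\Phi$ is convex and nonnegative, and
$$
\Phi(x)-(\sqrt x-1)^2=2\sqrt x\,\Phi(\sqrt x)\ge0 .\tag{2}
$$
All constants in $O(\cdot)$ are absolute.

## III. Related Results

• **Quadratic Gaussian CEO problem.** Viswanathan and Berger [4] proved that the distortion decays like $1/R$. They combined a Bayesian Cramér–Rao bound with a comparison of Fisher information and mutual information, and our converse has the same outline. Oohama [5] showed that $D=D_{\rm CEO}(R,\gamma)$ solves
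$$
R=\frac12\ln\frac1D+\frac1{2\gamma}\Big(\frac1D-1\Big).\tag{3}
$$

• **Mismatched coding with quadratic local measures.** For $d_l(y,u)=(y-u)^2$, the mismatched distortion-rate function optimized in [1], which comes from [2], is
$$
\Big(1+\sum_{l=1}^L\gamma_l\,\frac{1-e^{-2R_l}}{1+\gamma_le^{-2R_l}}\Big)^{-1}.\tag{4}
$$
We know of no earlier lower bound beyond (3) that holds for all local measures.

• **Fisher information of compressed data.** Barnes and Özgür [6] proved that a message $U$ produced from $Y\sim\mathcal N(s,1)$ has Fisher information at most $2I(Y;U\mid S=s)$ about $s$, and that the constant 2 is sharp. This is the constant in (3). A mismatched encoder pays the unconditional information $I(Y;U)$. We show that at high SNR, after the tails of $S$ are removed, the constant for this cost is $2/e$.

• **Heat flow.** Ledoux, Nair and Wang [7] proved that the Fisher information of a density on the line is log-convex along the heat flow. This is the key analytic fact behind our bound. We need it for functions of infinite mass, so we include the calculation. Zou, Fan, Gao and Wang [8] showed that weak cosine perturbations are asymptotically extremal for this inequality, and that a hexagonal perturbation violates it in the plane.

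• **Periodic quantizers.** Periodic quantization [9], and coarse localization followed by refinement [10], are established ideas. So is the fact that a test channel is optimal for a suitably matched distortion measure [11]. Our construction combines the three.

## IV. Gaussian Source with Arbitrary Local Distortion Measures

We first record the best that rate allocation can do with quadratic measures. Let $D_{\rm quad}(R,\gamma)$ be the infimum of (4) over $L$, $\gamma_l\le\gamma$ and $\sum_lR_l\le R$.

**Proposition 1.** For every $\gamma>0$,
$$
\lim_{R\to\infty}\frac{D_{\rm quad}(R,\gamma)}{D_{\rm CEO}(R,\gamma)}=\Lambda(\gamma):=\inf_{x>1}\frac{(x+\gamma)\ln x}{x-1}.
$$
Moreover, $\Lambda(\gamma)\sim\ln\gamma$ as $\gamma\to\infty$, and $\Lambda(\gamma)>e$ if and only if $\gamma>e(e-2)\approx1.95$.

*Proof:* With $x=e^{2R_l}$, the $l$th summand in (4) is at most $\gamma(x-1)/(x+\gamma)\le2\gamma R_l/\Lambda(\gamma)$. Using $\lfloor R/r\rfloor$ sensors with SNR $\gamma$ and a nearly minimizing rate $r$ approaches this bound. Hence $2\gamma RD_{\rm quad}\to\Lambda(\gamma)$, while $2\gamma RD_{\rm CEO}\to1$ by (3).

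The function $\ell(x)=(x-1)/\ln x=\int_0^1x^t\,dt$ is increasing and concave. For $\gamma>1$, treating $x\le\gamma$ and $x\ge\gamma$ separately gives $(x+\gamma)/\ell(x)\ge\ln\gamma$. The choice $x=\gamma\ln\gamma$ gives $(1+o(1))\ln\gamma$.

The tangent to $\ell$ at $x=e$ gives $\ell(x)\le(x+e(e-2))/e$, with equality at $x=e$. Since $(x+\gamma)/\ell(x)$ is continuous on $[1,\infty)$ and tends to infinity, the last claim follows. ∎

The next theorem limits what any other local measure can achieve.

**Theorem 2.** There is an absolute constant $C$ with the following property. For every $\gamma\ge2$, every $L$ and all $\gamma_l\le\gamma$, every mismatched sequence with sum rate at most $R$ satisfies
$$
\liminf_{n\to\infty}D_n\ \ge\ \frac{1-C\ln\gamma/\sqrt\gamma}{1+2\gamma R/e}.
$$

*Proof:* See App. A. ∎

The bound is uniform in the number of sensors, their rates and their alphabets. It is informative when $\gamma$ is large.

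To see where the constant comes from, consider a test channel whose likelihood oscillates in $y$ with small relative amplitude $\varepsilon$ and frequency $\omega$. When $Y$ is widely spread, this channel costs about $\varepsilon^2/4$ nats. The observation noise damps the oscillation by $e^{-\omega^2/2}$, so the Fisher information about $S$ is about $\varepsilon^2\omega^2e^{-\omega^2}/2$. The ratio is $2\omega^2e^{-\omega^2}$, whose maximum is $2/e$. App. A shows that, as $\gamma\to\infty$, no locally optimal encoder does better on the typical range of $S$.

## V. Gaussian Source with Periodic Test Channels

Let $\mathcal A=\{0,\pi/2,\pi,3\pi/2\}$, and consider the test channel
$$
q(u\mid y)=\frac{1+\varepsilon\cos(y-u)}4,\qquad u\in\mathcal A .\tag{5}
$$
It carries information only about $y$ modulo $2\pi$. We assign it to most of the sensors, and use a few others to locate $S$ coarsely.

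**Theorem 3.** Let $\gamma>0$, $0<\varepsilon<1$, and let $k,m$ be positive integers. Suppose that
$$
R>\frac k2\ln(2+\gamma)+m\Big(\frac{\varepsilon^2}4+\frac{\varepsilon^4}6\Big),
\qquad
D>\frac1\gamma\Big(\frac{2e}{m\varepsilon^2}+\frac{10}{3k^3}\Big).
$$
Then there is a mismatched sequence with $k+m$ sensors of SNR $\gamma$, sum rate at most $R$, and $\limsup_nD_n\le D$.

*Proof:* See App. B. ∎

Together, the two theorems determine the price of mismatch at high SNR.

**Corollary 4.**

(a) For every $\gamma>0$, $\ \limsup_{R\to\infty}D_{\rm mis}/D_{\rm CEO}\le e$.

(b) For every $\gamma\ge2$, $\ \liminf_{R\to\infty}D_{\rm mis}/D_{\rm CEO}\ge e\,(1-C\ln\gamma/\sqrt\gamma)$.

(c) As $\gamma\to\infty$, $\ D_{\rm mis}/D_{\rm CEO}\to e$ uniformly over $R\ge\ln^3\gamma$.

*Proof:* Equation (3) gives
$$
2\gamma R-\gamma\ln(1+2\gamma R)\le 1/D_{\rm CEO}-1\le2\gamma R .
$$
So $2\gamma RD_{\rm CEO}\to1$ in each of the stated limits, and the lower bounds follow from Th. 2.

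For the upper bounds, take $k=\lceil\sqrt R\rceil$. In each limit, $R'=R-\frac k2\ln(2+\gamma)$ equals $(1-o(1))R$. Let $\varepsilon\to0$ in Th. 3, with $m$ as large as the budget allows. Then $m\varepsilon^2\to4R'$, and
$$
\gamma D_{\rm mis}\le\frac e{2R'}+\frac{10}{3R^{3/2}}=\frac{e+o(1)}{2R}.\qquad∎
$$

Thus $e$ is the smallest factor that can be guaranteed at high rate for all SNRs. By Prop. 1, the construction beats every rate allocation in (4) at high rate whenever $\gamma>e(e-2)$, which is about 2.9 dB. Keeping $\varepsilon$ fixed uses $O(R/\varepsilon^2)$ sensors and gives a factor of at most $e(1+2\varepsilon^2/3)$.

The proof of Th. 2 rests on an inequality that is special to one dimension. The hexagonal pattern of [8] shows that the theorem itself shares this restriction.

**Proposition 5.** Modify Def. 1 by treating each pair of consecutive observations as one letter, with rates and distortions still measured per source sample. Then there is an absolute constant $\lambda<e$ such that $\limsup_{R\to\infty}D_{\rm mis}/D_{\rm CEO}\le\lambda$ for every $\gamma>0$.

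*Proof:* See App. C. ∎

## VI. Conclusions

We optimized mismatched coding of a Gaussian source over all per-letter local distortion measures and all numbers of sensors. At high sum rate, the loss relative to CEO coding is at most $e$ at every SNR, and it tends to $e$ as the SNR grows. Weak periodic test channels attain this limit, while quadratic measures lose a factor of about $\ln\gamma$. We have not determined the exact loss at a fixed SNR, or the best factor for measures on blocks of a given length.

## Appendix

### A. Proof of Theorem 2

We prove an inequality for Lebesgue measure, transfer it to a wide Gaussian prior, extend it to block codes, and apply a Cramér–Rao argument.

**Lemma 6.** Let $f\ge0$ be bounded, measurable and equal to 1 outside a bounded interval. Then $F=f*\varphi$ satisfies
$$
\int\frac{F'^2}{F}\le\frac2e\int\Phi(f).
$$

*Proof:* Let $f_t=f*\varphi_t$, so that $\partial_tf_t=f_t''/2$. Locally uniformly in $t>0$, the function $f_t-1$ is Schwartz and $f_t$ is bounded away from zero. This justifies all differentiations and integrations by parts below.

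Let $a,b,c$ be the first three spatial derivatives of $\ln f_t$. Write $\langle h\rangle=\int hf_t$ and $A(t)=\langle a^2\rangle$. The quantity to be bounded is $A(1)$. We have $\frac d{dt}\int\Phi(f_t)=-A(t)/2$, and $0\le\int\Phi(f_t)\le\int\Phi(f)$ by Jensen's inequality. Therefore
$$
\int_0^\infty A(t)\,dt\le2\int\Phi(f).\tag{6}
$$

We now verify the log-convexity property of [7] in this setting. Integration by parts gives $\langle h'+ah\rangle=0$. For $h=ab,\ a^3,\ ab^2,\ a^3b,\ a^5,\ bc$, this reads
$$
\begin{aligned}
\langle b^2+ac+a^2b\rangle&=0,&\langle3a^2b+a^4\rangle&=0,\\
\langle b^3+2abc+a^2b^2\rangle&=0,&\langle3a^2b^2+a^3c+a^4b\rangle&=0,\\
\langle5a^4b+a^6\rangle&=0,&\langle c^2+bc'+abc\rangle&=0 .
\end{aligned}\tag{7}
$$
Also $\frac d{dt}\langle h\rangle=\langle\partial_th-ah'/2\rangle$, with $\partial_ta=c/2+ab$ and $\partial_tb=c'/2+ac+b^2$. Hence
$$
\dot A=\langle ac+a^2b\rangle=-\langle b^2\rangle,\qquad
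\ddot A=-\langle bc'+abc+2b^3\rangle=\langle c^2-2b^3\rangle .
$$
For $Q=c+2ab+a^3/3$, the identities (7) give $\langle aQ\rangle=\dot A$ and
$$
\langle Q^2\rangle=\Big\langle c^2-2b^3+\frac23a^4b+\frac19a^6\Big\rangle=\ddot A-\frac1{45}\langle a^6\rangle .
$$
By Cauchy–Schwarz, $\dot A^2\le A\ddot A$.

Unless $f=1$ almost everywhere, in which case the lemma is trivial, $A(t)>0$ for all $t>0$. So $\ln A$ is convex, and $A(t)\ge A(1)e^{-\theta(t-1)}$ with $\theta=-\dot A(1)/A(1)$. By (6), $\theta>0$ and
$$
2\int\Phi(f)\ge A(1)\,\frac{e^\theta}\theta\ge e\,A(1).\qquad∎
$$

From now on, $\gamma$ exceeds a sufficiently large absolute constant. The remaining $\gamma\ge2$ are covered by increasing $C$. Define
$$
M=\sqrt{6\ln\gamma},\qquad\chi(s)=\min\{1,(M-|s|/\sqrt\gamma)_+\},\qquad g=\chi^2\varphi_\gamma .
$$

**Lemma 7.** There is a constant $\kappa_\gamma=2/e+O(\ln\gamma/\sqrt\gamma)$ such that, for every bounded measurable $f\ge0$ that is not almost everywhere zero, $F=f*\varphi$ satisfies
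$$
\int g\,\frac{F'^2}F\le\kappa_\gamma\int\varphi_{\gamma+1}\,\Phi(f).
$$

*Proof:* Put $\tau=\int_{|z|>M}z^2\varphi(z)\,dz$, so that $\int_{|z|>M}\varphi\le\tau\le\gamma^{-2}$. Define
$$
G(s)=\int\Phi(f(s+z))\varphi(z)\,dz,\qquad B(s)=\int_{|z|>M}z^2\,\Phi(f(s+z))\varphi(z)\,dz .
$$
Fix $r>0$. Let $\tilde f$ equal $f$ on $[-r-M,r+M]$ and 1 elsewhere, and let $\tilde F=\tilde f*\varphi$. We claim that, on $[-r,r]$,
$$
\frac{F'^2}F\le\Big(1+\frac1\gamma\Big)^2\frac{\tilde F'^2}{\tilde F}+8\gamma B+\frac{8M^2}\gamma G .\tag{8}
$$
We use $F'(s)=\int zf(s+z)\varphi(z)\,dz$. In the integrals of the next two paragraphs, $f$ is evaluated at $s+z$.

Suppose first that $F(s)\ge1/\gamma$. Then $\tilde F\le F+\tau\le(1+1/\gamma)F$. By Cauchy–Schwarz and (2),
$$
(F'-\tilde F')^2\le\Big(\int_{|z|>M}|z|\,|f-1|\,\varphi\Big)^2\le B\int_{|z|>M}(\sqrt f+1)^2\varphi\le2B(F+\tau)\le4BF .
$$
Now (8) follows from $F'^2\le(1+1/\gamma)\tilde F'^2+(1+\gamma)(F'-\tilde F')^2$.

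Suppose next that $F(s)<1/\gamma$. Then $G\ge\Phi(F)\ge1/4$ by Jensen's inequality and (2). Also $f\le2\Phi(f)+2$ by (2). Cauchy–Schwarz gives
$$
\frac{F'^2}F\le\int z^2f\varphi\le\frac{M^2}\gamma+2B+2\tau\le\frac{8M^2}\gamma G+2B .
$$
This proves (8).

Integrate (8) over $[-r,r]$ and apply Lemma 6 to $\tilde f$. The function $g$ is even, compactly supported and nonincreasing on $[0,\infty)$. Integrating over $r>0$ against $-g'(r)\,dr$ therefore gives
$$
\int g\frac{F'^2}F\le\frac2e\Big(1+\frac1\gamma\Big)^2\int g\big((|y|-M)_+\big)\Phi(f(y))\,dy+8\gamma\int gB+\frac{8M^2}\gamma\int gG .\tag{9}
$$

Since $g(s)=0$ for $|s|>M\sqrt\gamma$, comparing Gaussian densities gives, for all $s$ and $z$,
$$
g(s)\le K(z)\,\varphi_{\gamma+1}(s+z),\qquad K(z)=\sqrt{1+1/\gamma}\,\exp\Big(\frac{M|z|}{\sqrt\gamma}+\frac{z^2}{2\gamma}\Big).
$$
Let $H=\int\varphi_{\gamma+1}\Phi(f)$. We bound the three integrals on the right of (9).

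- The first is at most $K(M)H=(1+O(\ln\gamma/\sqrt\gamma))H$.
- For $|z|>M$ and $\gamma\ge256$ we have $K(z)\le2e^{z^2/8}$. Hence
$$
\int gB\le H\int_{|z|>M}z^2K(z)\varphi(z)\,dz\le He^{-M^2/3}\int z^2e^{-z^2/24}\,dz=O(\gamma^{-2})H .
$$
- Since $g*\varphi\le\varphi_{\gamma+1}$, we have $\int gG\le H$.

Substituting these bounds in (9) proves the lemma. ∎

For an iid vector $Y^n$ and a finite-valued message $W$, define
$$
\Delta(Y^n;W)=I(Y^n;W)-\sum_iI(Y_i;W)=\mathbb E\,D_{\rm KL}\Big(P_{Y^n|W}\,\Big\|\,\prod_iP_{Y_i|W}\Big).
$$
By data processing, $\Delta$ does not increase when $Y^n$ is replaced by its output through a memoryless channel whose noise is independent of $(Y^n,W)$.

**Lemma 8.** Let $Y^n=S^n+Z^n$ be the observation of a sensor with SNR $\gamma$. Let $W$ be finite-valued, with $S^n-Y^n-W$ a Markov chain. Put $\xi_i=\mathbb E[Z_i\mid W,S^n]$ and $\Delta=\Delta(Y^n;W)$. Then
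$$
\frac1n\sum_i\mathbb E\big[\chi^2(S_i)\,\xi_i^2\big]\le\kappa_\gamma\frac{I(Y^n;W)}n+\Big(1+\frac1\gamma\Big)\sqrt{\frac{12\Delta}n}.
$$

*Proof:* Let $\zeta_i=\mathbb E[Z_i\mid W,S_i]=\mathbb E[\xi_i\mid W,S_i]$. Orthogonality and $\chi\le1$ give
$$
\mathbb E[\chi^2(S_i)\xi_i^2]\le\mathbb E[\chi^2(S_i)\zeta_i^2]+\mathbb E(\xi_i-\zeta_i)^2 .\tag{10}
$$

*The first term.* For each $w$ with $\pi_w=\Pr(W=w)>0$, let $f_w(y)=\Pr(W=w\mid Y_i=y)/\pi_w$ and $F_w=f_w*\varphi$. Since $S_i-Y_i-W$ is a Markov chain, $\Pr(W=w\mid S_i=s)=\pi_wF_w(s)$ and $\zeta_i=F_W'(S_i)/F_W(S_i)$. By Lemma 7,
$$
\mathbb E[\chi^2(S_i)\zeta_i^2]=\sum_w\pi_w\int g\frac{F_w'^2}{F_w}\le\kappa_\gamma\sum_w\pi_w\int\varphi_{\gamma+1}\Phi(f_w)=\kappa_\gamma I(Y_i;W).
$$
These terms sum to at most $\kappa_\gamma I(Y^n;W)$.

*The second term.* Let $V^n=\sqrt t\,Y^n+N^n$, where $N^n$ is independent standard Gaussian noise. Define
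$$
\alpha(t)=\frac1n\sum_i\mathbb E\operatorname{Var}(Y_i\mid W,V_i),\qquad
\mu(t)=\frac1n\sum_i\mathbb E\operatorname{Var}(Y_i\mid W,V^n).
$$
Then $\alpha\ge\mu$, and $\mu$ is nonincreasing.

We use two identities for this Gaussian channel, applied conditionally on $W$. Both hold for inputs with all moments finite. The $t$-derivative of the mutual information is half the minimum mean-square error [12]. For a scalar input, the $t$-derivative of that error is minus the expected square of the posterior variance [13].

The first identity gives, for every $t$,
$$
\frac n2\int_0^t(\alpha-\mu)=\sum_iI(Y_i;V_i\mid W)-I(Y^n;V^n\mid W)=\Delta(V^n;W)\le\Delta .\tag{11}
$$
The second gives
$$
-\alpha'(t)=\frac1n\sum_i\mathbb E\big[\operatorname{Var}(Y_i\mid W,V_i)^2\big]\le\frac1n\sum_i\mathbb E\big(Y_i-V_i/\sqrt t\big)^4=\frac3{t^2}.
$$

Let $\sigma=\gamma/(\gamma+1)$. At $t=\sigma$, the triple $(W,Y^n,V^n)$ has the law of $(W,Y^n,S^n/\sqrt\sigma)$. Since $\xi_i-\zeta_i=\mathbb E[Y_i\mid W,S^n]-\mathbb E[Y_i\mid W,S_i]$, it follows that
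$$
\eta:=\frac1n\sum_i\mathbb E(\xi_i-\zeta_i)^2=\alpha(\sigma)-\mu(\sigma).
$$
For $t\ge\sigma$ we have $\alpha(t)-\mu(t)\ge\big(\eta-3(t-\sigma)/\sigma^2\big)_+$. Integrating and using (11) yields $\eta^2\sigma^2/6\le2\Delta/n$. Averaging (10) over $i$ completes the proof. ∎

*Proof of Theorem 2:* By the convexity of $\rho_l$ and data processing,
$$
n\rho_l(\delta_{l,n})\le\sum_iI(Y_{l,i};W_l)\le I(Y_l^n;W_l)\le\ln|\mathcal W_l| .
$$
So (1) implies
$$
\Delta(Y_l^n;W_l)=o(n).\tag{12}
$$
This is the only consequence of (1) that we use.

If $\gamma_l<\gamma$, realize the observation as $Y_l=\sqrt{\gamma_l/\gamma}\,\tilde Y_l+\sqrt{1-\gamma_l/\gamma}\,N_l$, where $\tilde Y_l$ has SNR $\gamma$ and $N_l$ is independent standard Gaussian noise. The reverse channel from $Y_l^n$ to $\tilde Y_l^n$ is memoryless, so (12) also holds for $\tilde Y_l^n$. We may therefore assume that every $\gamma_l=\gamma$, with encoders that use independent private randomness.

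We finish with a weighted van Trees argument [14]. Discard messages of probability zero. Then $P_l(w\mid s^n)=\Pr(W_l=w\mid S^n=s^n)$ is smooth and positive, and
$$
\partial_{s_i}\ln P_l(W_l\mid S^n)=\mathbb E[Z_{l,i}\mid W_l,S^n]=:\xi_{l,i}.
$$
Put $\hat S_i=\sqrt\gamma\hat X_i$ and
$$
\psi_i=2\chi'(S_i)-\chi(S_i)S_i/\gamma+\chi(S_i)\sum_l\xi_{l,i}.
$$
The derivative of $g\prod_lP_l$ in $s_i$ is $\chi\psi_i\varphi_\gamma\prod_lP_l$. Integration by parts in $s_i$ thus gives
$$
\mathbb E\big[(\hat S_i-S_i)\chi(S_i)\psi_i\big]=\int g .\tag{13}
$$
Given $S^n$, the variables $\xi_{1,i},\dots,\xi_{L,i}$ are independent and have mean zero. Hence
$$
\mathbb E\psi_i^2=J_0+\sum_l\mathbb E[\chi^2(S_i)\xi_{l,i}^2],\qquad J_0=\mathbb E\big(2\chi'(S)-\chi(S)S/\gamma\big)^2 .
$$
For large $\gamma$ we have $\Pr(|X|>M-1)\le1/\gamma$. So $\int g\ge1-1/\gamma$, and Minkowski's inequality gives $\gamma J_0\le(1+2/\sqrt\gamma)^2$.

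Average (13) over $i$, and apply Cauchy–Schwarz, Lemma 8 and (12). Since $L$ is fixed,
$$
(1-1/\gamma)^2\le D_n\Big((1+2/\sqrt\gamma)^2+\gamma\kappa_\gamma R+o(1)\Big)\qquad(n\to\infty).
$$
The estimate for $\kappa_\gamma$ in Lemma 7 proves the theorem. ∎

### B. Proof of Theorem 3

We first check that arbitrary test channels can be realized within Def. 1.

**Lemma 9.** Let $U_1,\dots,U_L$ be the outputs, in Euclidean spaces, of independent channels with inputs $Y_1,\dots,Y_L$. Suppose that $\sum_lI(Y_l;U_l)<R$ and that some estimate $\hat x(U_1,\dots,U_L)$ of $X$ has mean-square error less than $D$. Then there is a mismatched sequence with sum rate at most $R$ and $\limsup_n D_n\le D$.

*Proof:* We make three approximations.

1. Quantize each $U_l$ to finitely many values, and replace $\hat x$ by the conditional mean of $X$ given the quantized outputs.
2. Replace each channel $q_l(u\mid Y_l)$ by its conditional expectation given a finite quantization $\bar Y_l$ of $Y_l$.
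3. Mix each channel with a small amount of the uniform distribution.

None of these steps increases the mutual informations. By martingale convergence and dominated convergence, the error stays below $D$ when the approximations are fine enough. We may thus assume that each $q_l(u\mid\bar y)$ is a strictly positive channel between finite alphabets.

Let $\pi_l$ be the law of $U_l$. As in [11], set
$$
d_l(y,u)=c_l-\ln\frac{q_l(u\mid\bar y)}{\pi_l(u)},
$$
with $c_l$ large enough that $d_l\ge0$. For the output $U'$ of any test channel,
$$
I(Y_l;U')+\mathbb E\,d_l(Y_l,U')\ge c_l+\sum_u\Pr(U'=u)\,D_{\rm KL}\big(P_{\bar Y_l|U'=u}\,\|\,P_{\bar Y_l|U_l=u}\big)\ge c_l .
$$
Hence $\rho_l(\delta)\ge c_l-\delta$. Moreover, $\mathbb E\,d_l(Y_l,U_l)=c_l-I(\bar Y_l;U_l)$.

We now use the quantization step of Berger–Tung coding, that is, the covering and Markov lemmas for finite alphabets [15], [16, Ch. 12]. These give deterministic quantizers $\bar Y_l^n\mapsto U_l^n$ with two properties. Their rates tend to $I(\bar Y_l;U_l)$, and the joint type of $(\bar Y_l^n,U_l^n)_{l\le L}$ converges in probability to the single-letter law.

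Consequently $\frac1n\ln|\mathcal W_l|+\delta_{l,n}\to c_l$. The left side of (1) is nonnegative and at most $\frac1n\ln|\mathcal W_l|+\delta_{l,n}-c_l$, so (1) holds.

The central unit applies $\hat x$ letter by letter. The codewords depend only on the quantized observations. So $D_n$ is the expected average, under the joint type, of
$$
(\bar y,u)\mapsto\mathbb E\big[(X-\hat x(u))^2\mid(\bar Y_1,\dots,\bar Y_L)=\bar y\big],
$$
which is a function on a finite set. Hence $D_n$ converges to the single-letter error. ∎

*Proof of Theorem 3:* The first $k$ sensors use $U_l=Y_l+N_l$ with independent $N_l\sim\mathcal N(0,1)$. Each costs $\frac12\ln(2+\gamma)$ nats. The average $T$ of their outputs satisfies $\Theta:=T-S\sim\mathcal N(0,2/k)$.

The other $m$ sensors use (5). For $|x|\le1$,
$$
\Phi(1+x)=\sum_{j\ge2}\frac{(-x)^j}{j(j-1)}\le\frac{x^2}2-\frac{x^3}6+\frac{x^4}3 .\tag{14}
$$
Over $u\in\mathcal A$, the second, third and fourth powers of $\cos(y-u)$ average to $1/2$, $0$ and at most $1/2$. Comparing $q(\cdot\mid y)$ with the uniform law therefore gives
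$$
I(Y_l;U_l)\le\mathbb E\,\frac14\sum_{u\in\mathcal A}\Phi\big(1+\varepsilon\cos(Y_l-u)\big)\le\frac{\varepsilon^2}4+\frac{\varepsilon^4}6 .
$$

Given $S=s$, the law of $U_l$ is $(1+\beta\cos(s-u))/4$, where $\beta=\varepsilon e^{-1/2}$. Since $\sum_{u\in\mathcal A}e^{\mathrm iju}=0$ for $j=1,2,3$, we have, for every real $t$,
$$
\mathbb E[\sin(U_l-t)\mid S=s]=\frac\beta2\sin(s-t),\qquad\mathbb E[\sin^2(U_l-t)\mid S=s]=\frac12 .
$$
Use the estimate
$$
\hat S=T+\frac2{\beta m}\sum_{l=k+1}^{k+m}\sin(U_l-T).
$$
Given $(S,T)$, the error $\hat S-S$ has mean $\Theta-\sin\Theta$ and variance at most $2/(m\beta^2)$. Therefore
$$
\mathbb E(\hat S-S)^2\le\frac{2e}{m\varepsilon^2}+\frac{\mathbb E\,\Theta^6}{36}=\frac{2e}{m\varepsilon^2}+\frac{10}{3k^3}.
$$
Apply Lemma 9 with $\hat x=\hat S/\sqrt\gamma$. ∎

### C. Proof of Proposition 5

Now $S$ and $Y_l$ take values in $\mathbb R^2$. Lemma 9 holds for vector letters with the same proof. The first $k$ sensors act as in App. B on each coordinate, so that $T-S\sim\mathcal N(0,(2/k)I)$.

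Let $\omega_1,\omega_2,\omega_3$ be unit vectors with sum zero. Then $\omega_i\cdot\omega_j=-1/2$ for $i\ne j$, and $\sum_j\omega_j\omega_j^{\mathsf T}=\frac32I$. Each of the other $m$ sensors outputs one of the 16 triples $u\in\mathcal A^3$ with $u_1+u_2+u_3\equiv0\pmod{2\pi}$, through the channel
$$
q(u\mid y)=\frac{1+\varepsilon h(u,y)}{16},\qquad h(u,y)=\sum_{j=1}^3\cos(u_j-\omega_j\cdot y),\qquad0<\varepsilon<\frac13 .
$$
For uniform $u$ and any $y$, expanding in the characters $e^{\pm\mathrm iu_j}$ shows that the first three moments of $h$ are $0$, $3/2$ and $3/2$. By (14), each of these sensors has rate per source sample at most
$$
\frac{3\varepsilon^2}8\Big(1-\frac\varepsilon3+O(\varepsilon^2)\Big).\tag{15}
$$

Given $S=s$, the output law is $(1+\beta h(u,s))/16$, again with $\beta=\varepsilon e^{-1/2}$. Fix $t\in\mathbb R^2$, and put $\theta_j=u_j-\omega_j\cdot t$ and $V(t)=\sum_j\omega_j\sin\theta_j$. Under this law,
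$$
\mathbb Ee^{\mathrm i\theta_j}=\frac\beta2e^{\mathrm i\omega_j\cdot(s-t)},\qquad\mathbb Ee^{2\mathrm i\theta_j}=0,\qquad\mathbb Ee^{\mathrm i(\theta_i-\theta_j)}=0\quad(i\ne j).
$$
Since $\theta_1+\theta_2+\theta_3\equiv0\pmod{2\pi}$,
$$
|V(t)|^2=\frac32+\frac12\sum_j(\cos\theta_j-\cos2\theta_j)-\frac12\sum_{i<j}\cos(\theta_i-\theta_j).
$$
It follows that
$$
\mathbb EV(t)=\frac{3\beta}4(s-t)+O(\beta|s-t|^3),\qquad\mathbb E|V(t)|^2\le\frac32\Big(1+\frac\beta2\Big).
$$
Let $V_l$ denote this statistic for sensor $l$. The estimate $\hat S=T+\frac4{3\beta m}\sum_{l>k}V_l(T)$ has mean-square error per coordinate at most
$$
\frac{4e}{3m\varepsilon^2}\Big(1+\frac\beta2\Big)+O(k^{-3}).\tag{16}
$$

Fix $\varepsilon$, take $k=\lceil\sqrt R\rceil$, and take $m$ as large as the budget allows. By (15) and (16),
$$
\limsup_{R\to\infty}2\gamma R\,D_{\rm mis}\le e\Big(1+\Big(\frac1{2\sqrt e}-\frac13\Big)\varepsilon+O(\varepsilon^2)\Big).
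$$
Since $2\sqrt e>3$, the right side is less than $e$ for a small enough $\varepsilon$ that does not depend on $\gamma$. As $2\gamma RD_{\rm CEO}\to1$, the proposition follows. ∎
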